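# The Damped Lovász Hinge: A Convex Surrogate for All Increasing Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lovász hinge of Yu and Blaschko is a convex extension of a submodular loss on $p$ binary predictions, computed with one sort and $p$ oracle calls. We show that submodularity can be dropped at no cost in complexity. Every increasing loss has a convex extension that bounds it from above and is computed with one sort and $p$ oracle calls, and no other loss has such an extension at all. The construction contains the Lovász hinge as a special case. What submodularity provides is a small Lipschitz constant. For general increasing losses our constant is $2^{p-1}$, which is exactly optimal among surrogates based on sorting. A randomized construction with polynomially many calls lowers it to $\exp(O(\sqrt p))$. We prove that $\exp(\Omega(\sqrt{p/\log p}))$ is necessary with polynomially many calls, even for losses whose marginal costs are all within one percent of those of the Hamming loss.

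## 1 Introduction

When several binary predictions feed one decision, the cost of a mistake depends on the other mistakes. The loss is then a function $l$ on subsets of $V=\{1,\dots,p\}$, and training replaces it by a convex surrogate. A good surrogate agrees with the loss at the vertices of the unit cube, never underestimates it, and has cheap subgradients. Yu and Blaschko [1] achieved all three for increasing submodular losses with the Lovász hinge.

Several works address other losses. Margin and slack rescaling [2] apply to every increasing loss, but they maximize over all $2^p$ subsets. Margin rescaling is tractable for supermodular losses [3]. The operator of [4] splits a general loss into submodular and supermodular parts. It needs oracles for these parts, which are defined by a linear program of exponential size, and it is an extension only when the submodular part is non-negative. El Halabi and Jegelka [5] treat weakly submodular functions through the Lovász extension, which is then only approximately convex. A separate line of work concerns statistical consistency [6], [7], which we do not address.

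In this paper we remove the submodularity assumption from the main result of [1], using only an oracle for $l$, and we determine the price of doing so.

1. Every increasing loss has a surrogate with all three properties, computed in $O(p\log p)$ operations with $p$ oracle calls (Propositions 3 and 4). The class of losses cannot be enlarged (Proposition 1).
2. Its Lipschitz constant is at most $(2/(1+\alpha))^{p-1}l(V)$, where $\alpha=1$ for submodular losses and $\alpha=0$ is always allowed. At $\alpha=0$ no surrogate based on sorting does better (Proposition 5).
3. With randomization and polynomially many calls, the constant drops to $\exp(O(\sqrt p))\,l(V)$ (Propositions 7 and 8). For every fixed $\alpha<1$, this exponent is optimal up to a factor $O(\sqrt{\log p})$ (Proposition 9 and Corollary 1).

Sections 2 and 3 give definitions and review known surrogates. Section 4 introduces the damped Lovász hinge, and Section 5 applies it to the Dice loss. The randomized construction is in Section 6 and the lower bound in Section 7.

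## 2 Increasing Loss Functions

Fix $p\ge2$ and a ground truth $y\in\{-1,+1\}^p$. A score vector $g\in\mathbb R^p$ has margin errors $s_i=1-g_iy_i$. Counting a zero score as a mistake, the mispredicted set is
$$E(s)=\{i:s_i\ge1\}.$$
A loss is a function $l:2^V\to\mathbb R_+$ with $l(\emptyset)=0$, which may depend on $y$. An oracle call returns one value $l(A)$. We write $1_A$ for an indicator vector, $e_i=1_{\{i\}}$, and $(\cdot)_+$ for the coordinatewise positive part. The marginal cost of $i\notin A$ is $l(i\mid A)=l(A\cup\{i\})-l(A)$.

**Definition 1.** A loss is *increasing* if all its marginal costs are non-negative. For $\alpha\in[0,1]$, an increasing loss is *$\alpha$-submodular* if
$$l(i\mid A)\ge\alpha\,l(i\mid A\cup\{j\})$$
for all $A$ and all distinct $i,j\notin A$.

At $\alpha=1$ this is submodularity, and at $\alpha=0$ it holds for every increasing loss. It is implied by the weak diminishing returns condition of [8], [5], which allows any superset of $A$ avoiding $i$ on the right.

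## 3 Existing Convex Surrogates

### 3.1 Extension and upper bound

**Definition 2.** A function $B:\mathbb R^p\to\mathbb R$ is an *admissible surrogate* for $l$ if

- $B$ is convex;
- $B$ is an extension, that is, $B(1_A)=l(A)$ for all $A$;
- $B$ is an upper bound, that is, $B(s)\ge l(E(s))$ for all $s$.

The *slope* of $B$ is its Lipschitz constant with respect to $\|\cdot\|_1$.

**Proposition 1.** *A loss with an admissible surrogate is increasing.*

*Proof.* For $i\notin A$ and $0\le u<1$ we have $B(1_A+ue_i)\ge l(A)$. A finite convex function on $\mathbb R^p$ is continuous, so letting $u\to1$ gives $l(A\cup\{i\})\ge l(A)$. ∎

In particular, the extension that [1] gives for non-monotonic submodular losses is not an upper bound.

### 3.2 Slack rescaling

For increasing $l$, slack rescaling in the form of [3] is
$$\mathbf Sl(s)=\max_{A\subseteq V}\ l(A)\Big(1-|A|+\sum_{i\in A}s_i\Big).\tag{1}$$
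At $s=1_C$, the term for $A$ equals $l(A)$ if $A\subseteq C$ and is non-positive otherwise, so $\mathbf Sl$ is an extension. Taking $A=E(s)$ shows that it is an upper bound. Admissible surrogates of slope at most $l(V)$ therefore always exist. The difficulty is to evaluate one.

### 3.3 Lovász hinge

For a permutation $\pi$ of $V$, let $A_k=\{\pi_1,\dots,\pi_k\}$ and $A_0=\emptyset$. The Lovász extension of a set function $h$ with $h(\emptyset)=0$ is
$$\hat h(s)=\sum_{k=1}^p s_{\pi_k}\big(h(A_k)-h(A_{k-1})\big),\tag{2}$$
where $\pi$ sorts $s$ in decreasing order. It satisfies $\hat h(1_A)=h(A)$.

**Proposition 2** (Edmonds [9], Lovász [10]). *If $h$ is submodular, then $\hat h(s)$ is the maximum of the right side of (2) over all permutations.*

The Lovász hinge of an increasing submodular loss is $\hat l(s_+)$. This function is not convex unless $l$ is submodular.

## 4 Damped Lovász Hinge

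### 4.1 Damped truncations

Fix $\alpha\in[0,1]$ and put
$$r=\frac2{1+\alpha},\qquad w_k=r^{\,p-1-k}\quad(0\le k\le p).$$

**Definition 3.** The *damped truncation* of $l$ at level $v\in[0,l(V)]$ is
$$h_v(A)=w_0v-w_{|A|}\,\big(v-l(A)\big)_+ .$$

For $\alpha=1$ this is the ordinary truncation $\min(v,l)$. A related use of exponential growth, to give monotone functions supermodular representations, appears in [11].

**Lemma 1.** *If $l$ is $\alpha$-submodular, then $h_v$ is increasing and submodular, with $h_v(\emptyset)=0$ and $h_v(V)=w_0v$.*

*Proof.* The two values are immediate. Both $w_{|A|}$ and $(v-l(A))_+$ are non-negative and non-increasing in $A$, so $h_v$ is increasing.

Take distinct $i,j\notin A$ and write
$$a=l(i\mid A),\quad b=l(j\mid A),\quad c=l(A\cup\{i,j\})-l(A),\quad d=v-l(A).$$
Let $q=1/r=(1+\alpha)/2$, and assume $a\ge b$ by symmetry. After division by $w_{|A|}$, the submodular inequality for $A,i,j$ reads
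$$d_++q^2(d-c)_+\ \ge\ q(d-a)_++q(d-b)_+.\tag{3}$$
If $d\le a$, the right side is at most $d_+$, and (3) holds.

Suppose $d>a$. Adding $a\ge\alpha(c-b)$ and $b\ge\alpha(c-a)$ gives $q(a+b)\ge\alpha c$. Also $q^2\ge\alpha$. The left side of (3) minus the right side is therefore
$$-\alpha d+q(a+b)+q^2(d-c)_+\ \ge\ \alpha\big(c-d+(d-c)_+\big)\ \ge\ 0.\qquad∎$$

### 4.2 Damped hinge

We recover $l$ from its truncations by optimizing over the level, as in the variational formula for conditional value-at-risk [12].

**Definition 4.** The *damped Lovász hinge* is
$$\mathbf L_\alpha l(s)=\max_{0\le v\le l(V)}\Big\{\hat h_v(s_+)-(w_0-1)v\Big\}.\tag{4}$$

**Proposition 3.** *If $l$ is $\alpha$-submodular, then $\mathbf L_\alpha l$ is admissible and has slope at most $r^{p-1}l(V)$. In particular, $\mathbf L_0l$ is admissible for every increasing loss. The operator $\mathbf L_1$ is the Lovász hinge.*

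*Proof.* By Lemma 1 and Proposition 2, $\hat h_v(s_+)$ is a maximum of functions $\sum_ic_i(s_i)_+$ with $0\le c_i\le w_0l(V)$. Hence $\mathbf L_\alpha l$ is convex, is non-decreasing in each coordinate, and has the stated slope.

At $s=1_A$ the objective in (4) is $v-w_{|A|}(v-l(A))_+$. If $A\ne V$, then $w_{|A|}\ge1$, so the maximum is $l(A)$. If $A=V$, the objective is $v$ and the maximum is $l(V)$. Thus $\mathbf L_\alpha l$ is an extension.

Since $s_+\ge1_{E(s)}$, monotonicity gives $\mathbf L_\alpha l(s)=\mathbf L_\alpha l(s_+)\ge l(E(s))$.

Finally, let $\pi$ sort $s$, and put $\delta_k=(s_{\pi_k})_+-(s_{\pi_{k+1}})_+\ge0$ with $s_{\pi_{p+1}}=0$. Summation by parts gives
$$\hat h_v(s_+)=\sum_{k=1}^p\delta_k\,h_v(A_k).\tag{5}$$
For $\alpha=1$ we have $w_0=1$ and $h_v=\min(v,l)$. The maximum in (4) is then attained at $v=l(V)$ and equals $\hat l(s_+)$. ∎

### 4.3 Complexity of subgradient computation

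As in [1], arithmetic operations and comparisons have unit cost.

**Proposition 4.** *For $\alpha$-submodular $l$, the function $\mathbf L_\alpha l$ is piecewise linear. Its value and a subgradient are computed exactly with one sort, $p$ oracle calls and $O(p)$ further operations.*

*Proof.* Sort $s$, query $v_k=l(A_k)$ for $1\le k\le p$, and set $v_0=0$. By (5), the objective in (4) is piecewise linear in $v$, with breakpoints among $v_0\le\dots\le v_p=l(V)$. Its maximum is thus attained at some $v_j$, where it equals
$$v_j\big(1-w_0+w_0(s_{\pi_1})_+\big)-v_j\sum_{k=1}^j\delta_kw_k+\sum_{k=1}^j\delta_kw_kv_k .$$
Two running sums give all $p+1$ candidates.

Let $v$ be the best one. Give coordinate $\pi_k$ the value $h_v(A_k)-h_v(A_{k-1})$ if $s_{\pi_k}>0$, and zero otherwise. This vector is a subgradient of a convex function attaining the maximum at $s$, and hence of $\mathbf L_\alpha l$. Piecewise linearity follows because $v$ may be restricted to the finitely many values of $l$. ∎

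### 4.4 Optimality among surrogates based on sorting

An operator $l\mapsto\mathbf Bl$ is *based on sorting* if, for $s\in(0,1)^p$ with distinct coordinates, $\mathbf Bl(s)$ depends only on $s$ and on the values $l(A_1),\dots,l(A_p)$ along the sorted order. Both the Lovász hinge and $\mathbf L_0$ are of this kind.

**Proposition 5.** *Suppose an operator based on sorting is admissible for all increasing $\{0,1\}$-valued losses. Then one of these losses receives a surrogate of slope at least $2^{p-1}$.*

*Proof.* For such a loss with $l(V)=1$, and for $t\in\mathbb R_+^p$, let
$$G_l(t)=\lim_{u\downarrow0}\frac{1-\mathbf Bl(1_V-ut)}u .$$
By convexity, $G_l$ is superadditive. It is non-negative because $\mathbf Bl\le1$ on the cube, and so it is non-decreasing. By continuity of the surrogates, $G_l(t)=G_{l'}(t)$ whenever $l$ and $l'$ agree on the initial segments of some order that sorts $t$ increasingly.

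Let $d_i(A)=1$ if $i\in A$ and $d_i(A)=0$ otherwise. For $i\in J\subseteq V$ put $t^{i,J}=e_i+2^{|J|}1_{J\setminus\{i\}}$. We show by induction that $G_{d_i}(t^{i,J})\ge2^{|J|-1}$. For $J=\{i\}$ this is convexity along the edge from $1_V$ to $1_V-e_i$.

For larger $J$, pick $j\in J\setminus\{i\}$ and let $t=t^{i,J\setminus\{j\}}+t^{j,J\setminus\{i\}}$. Then $t\le t^{i,J}$ and $t_i=t_j$. The product $d_id_j$ agrees with $d_i$ along any order that places $j$ before $i$, and with $d_j$ along any other order. Therefore
$$G_{d_i}(t^{i,J})\ge G_{d_i}(t)=G_{d_id_j}(t)\ge G_{d_i}(t^{i,J\setminus\{j\}})+G_{d_j}(t^{j,J\setminus\{i\}})\ge2^{|J|-1}.$$

If $\mathbf Bd_i$ has slope $\Lambda$, then $G_{d_i}(t)\le\Lambda t_i$, because $\mathbf Bd_i(s)\ge1$ when $s_i=1$. Taking $t=t^{i,V}$ gives $\Lambda\ge2^{p-1}$. ∎

## 5 Dice Loss

The slope in Proposition 3 is $O(l(V))$ whenever $1-\alpha=O(1/p)$. The Dice loss, which is neither submodular nor supermodular [4], illustrates this regime. (Losses that depend only on the confusion matrix also admit specialized methods [13].)

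Suppose the ground truth has $m\ge1$ positives. A prediction with $k$ true positives and $f$ false positives has Dice loss $1-2k/T$, where $T=m+k+f$.

**Proposition 6.** *The Dice loss is $\alpha$-submodular for $\alpha=m/(m+2)$. Its damped hinge has slope at most $e^{p/m}$.*

*Proof.* The marginal costs of a false positive and of a false negative are, respectively,
$$\frac{2k}{T(T+1)}\qquad\text{and}\qquad\frac{2(m+f)}{T(T-1)},$$
and both are non-negative. The first does not grow after another false positive. After a false negative it becomes $2(k-1)/((T-1)T)$, which is no larger because $2k\le T$.

The difference $l(i\mid A)-l(i\mid A\cup\{j\})$ is symmetric in $i$ and $j$, so only the case of two false negatives remains. There $k\ge2$, and the ratio of the earlier marginal cost to the later one is $(T-2)/T\ge m/(m+2)$. Finally, $r=1+1/(m+1)$ and $l(V)=1$. ∎

## 6 Smoothed Hinge

To go below slope $2^{p-1}$ we must query sets outside the sorted chain. We first treat one level of the loss.

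Let $\chi:2^V\to\{0,1\}$ be increasing, with $\chi(\emptyset)=0$ and $\chi(V)=1$. Its *bottleneck function* is
$$b(x)=\max_{S:\,\chi(S)=1}\ \min_{i\in S}x_i,\qquad x\in\mathbb R^p .$$
Thus $\chi(\{i:x_i>u\})=1$ exactly when $u<b(x)$. The function $b$ is 1-Lipschitz in $\|\cdot\|_\infty$ and commutes with any increasing map applied to all coordinates. Where the coordinates are distinct, its gradient is a standard basis vector. We will approximate $b$ on $\mathbb R_+^p$ by a concave function, using the constants
$$\sigma=\pi\sqrt p,\qquad D=4\sigma+12,\qquad\tau=\frac1{8p^2}.$$

### 6.1 Smoothing and sampling

Let $Z$ have independent coordinates with density $\kappa(z)=\sigma^{-1}\cos^2(\pi z/(2\sigma))$ on $[-\sigma,\sigma]$. Put $f(x)=\mathbb E\,b(x+Z)$. Randomized smoothing is standard in optimization [14], and squared-cosine densities produce a similar $\sqrt p$ scale in [15].

**Lemma 2.** *We have $|f-b|\le\sigma$, $\ 0\le\partial_if\le1$, and*
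$$\nabla^2f-\operatorname{diag}(\nabla f)\preceq\frac1{4p}\,\mathrm{Id}.$$

*Proof.* The first claim is the Lipschitz property. Almost surely $\nabla b(x+Z)=e_I$ for a random index $I$, so $\partial_if(x)=\Pr(I=i)$.

The density of $Z$ is continuously differentiable with compact support, so we may place the second derivative on it. For $a\in\mathbb R^p$ this gives
$$a^\top\nabla^2f(x)\,a=-\mathbb E[a_IY],\qquad Y=\sum_ja_j\frac{\kappa'(Z_j)}{\kappa(Z_j)} .$$
The terms of $Y$ are independent and centered, and $\int\kappa'^2/\kappa=\pi^2/\sigma^2=1/p$. Hence $\mathbb EY^2=\|a\|_2^2/p$. Now use $-a_IY\le a_I^2+Y^2/4$ and $\mathbb Ea_I^2=\sum_ia_i^2\,\partial_if(x)$. ∎

Evaluating $f$ exactly takes too many calls, so we replace it by a smooth sample average. Fix a piecewise polynomial $C^3$ function $\rho:\mathbb R\to[0,1]$ that is zero on $[-\frac12,\frac12]$ and one outside $(-1,1)$. With $\omega=\tau/(4p)$, let
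$$R(x,u)=\chi(\{i:x_i>u\})\prod_{j=1}^p\rho\Big(\frac{x_j-u}\omega\Big).$$
Draw independent copies $Z^1,\dots,Z^N$ of $Z$ and independent uniform points $U^1,\dots,U^N$ of $[-\sigma,D+\sigma]$. Define
$$\tilde f(x)=-\sigma+\frac{D+2\sigma}N\sum_{n=1}^NR(x+Z^n,U^n).$$

**Lemma 3.** *There is $N=p^{O(1)}$ such that, for each $\chi$, the following holds with probability at least $1-4^{-p}$. All partial derivatives of $\tilde f-f$ of orders $0$, $1$ and $2$ are at most $\tau$ in absolute value on $[0,D]^p$.*

*Proof.* Near any $x$, either the set $\{i:x_i>u\}$ is constant or the product vanishes identically. So $R(\cdot,u)$ is $C^3$, and its partial derivatives of order at most three are $O(\omega^{-3})$.

We first bound the bias. Let $\tilde b(x)=-\sigma+\int_{-\sigma}^{D+\sigma}R(x,u)\,du$. For $x\in[-\sigma,D+\sigma]^p$, the same formula without the product gives $b(x)$. The product differs from one on a set of length at most $2p\omega$, so $|\tilde b-b|\le\tau/2$ on that box. Now
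$$\mathbb E\tilde f(x)-f(x)=\mathbb E(\tilde b-b)(x+Z).$$
Place the derivatives on the density of $Z$. Since $\|\kappa'\|_1=2/\sigma\le1$ and $\|\kappa''\|_1=2\pi/\sigma^2\le1$, each derivative of order at most two has bias at most $\tau/2$ on $[0,D]^p$.

Next we bound the fluctuation. For some $M=p^{O(1)}$, these derivatives of $(D+2\sigma)R(\cdot,u)$ are bounded by $M$ and are $M$-Lipschitz in $\|\cdot\|_\infty$. Take a grid of mesh $\tau/(8M)$ in $[0,D]^p$, which has $p^{O(p)}$ points. By Hoeffding's inequality, a given derivative of $\tilde f$ at a given grid point deviates from its mean by more than $\tau/4$ with probability at most $2\exp(-N\tau^2/(32M^2))$. For a suitable polynomial $N$, the union of these events has probability at most $4^{-p}$. Passing from the grid to the whole box adds at most $\tau/4$. ∎

### 6.2 A concave approximation

**Lemma 4.** *On the event of Lemma 3, the construction below yields $G:\mathbb R_+^p\to\mathbb R$ with $b\le G\le e^Db$ that is a pointwise minimum of linear forms with coefficients in $[0,2e^{2D}]$.*

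*Proof.* Let $F(x)=\tilde f(x)+\frac1{2p}\sum_ix_i-(3\sigma+9)$. On $[0,D]^p$, Lemmas 2 and 3 give $0\le\partial_iF\le2$ and
$$\nabla^2F-\operatorname{diag}(\nabla F)\preceq\Big(\frac1{4p}+(p+1)\tau-\frac1{2p}\Big)\mathrm{Id}\preceq0 .$$
The Hessian of $z\mapsto F(\log z_1,\dots,\log z_p)$ is the matrix on the left, multiplied on both sides by $\operatorname{diag}(1/z_i)$. This function is therefore concave and non-decreasing on $[1,e^D]^p$.

The map $\phi(u)=(1+u)/(1+e^{-D}u)$ is concave and increasing from $[0,\infty)$ into $[1,e^D)$, with $\phi'\le1$. Hence
$$\Gamma(t)=F\big(\log\phi(t_1),\dots,\log\phi(t_p)\big)$$
is concave on $\mathbb R_+^p$, with partial derivatives in $[0,2]$. We have $|\tilde f-b|\le\sigma+1$ on $[0,D]^p$, as well as $\log\phi(1)\le1$ and $\log\phi(e^D)\ge D-1$. The linear term of $F$ lies in $[0,D/2]$. It follows that
$$b(t)\le1\ \Rightarrow\ \Gamma(t)\le-1,\qquad\quad b(t)\ge e^D\ \Rightarrow\ \Gamma(t)\ge1.\tag{6}$$

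If $b(t)=0$, set $G(t)=0$. Otherwise (6) provides $\lambda\in[e^{-D}b(t),b(t)]$ with
$$\Gamma(t/\lambda)=0,\tag{7}$$
and we set $G(t)=e^D\lambda$. Then $b\le G\le e^Db$. It remains to find, for each $t$, a vector $\mu(t)\in[0,2e^{2D}]^p$ such that $G\le\langle\mu(t),\cdot\rangle$ with equality at $t$.

If $b(t)=0$, every $S$ with $\chi(S)=1$ contains a zero coordinate of $t$. Then $b(t')\le\sum_{i:t_i=0}t'_i$ for all $t'\ge0$, and we take $\mu(t)=e^D1_{\{i:t_i=0\}}$.

If $b(t)>0$, let $u=t/\lambda$ and $a=\nabla\Gamma(u)$. As $b(u)\ge1$, concavity and (6) give $1\le\Gamma(e^Du)\le(e^D-1)\langle a,u\rangle$. So $\mu(t)=e^Da/\langle a,u\rangle$ lies in the required box. Whenever $\Gamma(t'/\lambda')=0$, concavity gives $0\le\langle a,t'/\lambda'-u\rangle$, that is,
$$e^D\lambda'\le\langle\mu(t),t'\rangle.$$
Equality holds at $(t',\lambda')=(t,\lambda)$, and the bound on $G(t')$ is trivial when $b(t')=0$. Taking $t'=t$ and exchanging the roles of $\lambda$ and $\lambda'$ also shows that the root of (7) is unique. ∎

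### 6.3 Smoothed hinge

For an increasing loss $l$ and $0<v\le l(V)$, let $\chi_v(S)=1$ exactly when $l(V\setminus S)<v$. Apply the construction to each $\chi_v$, using the same sample for all $v$, and call the results $b_v,\Gamma_v,G_v,\mu_v$.

**Definition 5.** Let $\Lambda=2e^{2D}l(V)$ and $t=(1_V-s)_+$. The *smoothed hinge* is
$$\mathbf Hl(s)=\Phi(t)+\Lambda\sum_i(s_i-1)_+,\qquad\Phi(t)=\int_0^{l(V)}\big(1-G_v(t)\big)_+\,dv .$$

**Proposition 7.** *For every increasing loss, with probability at least $1-2^{-p}$ over the sample, $\mathbf Hl$ is admissible and has slope at most $\Lambda=\exp(O(\sqrt p))\,l(V)$.*

*Proof.* There are at most $2^p$ distinct functions $\chi_v$, so with the stated probability Lemma 4 applies to all of them. Then $\Phi$ is convex, and it decreases in each coordinate at a rate between $0$ and $\Lambda$. This gives the slope bound.

The function $\Psi(t)=\Phi(t)+\Lambda\sum_it_i$ is convex and non-decreasing. Hence
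$$\mathbf Hl(s)=\Psi\big((1_V-s)_+\big)-\Lambda\sum_i(1-s_i)\tag{8}$$
is convex.

The zero coordinates of $t$ are exactly $E(s)$. For $v\le l(E(s))$ we thus have $b_v(t)=0$ and $G_v(t)=0$, which proves the upper bound. If $s=1_A$ and $v>l(A)$, then $G_v(t)\ge b_v(1_{V\setminus A})=1$. Therefore $\mathbf Hl(1_A)=l(A)$. ∎

The sample is drawn once, and the conclusion then holds on all of $\mathbb R^p$.

### 6.4 Complexity of subgradient computation

**Proposition 8.** *On the event of Proposition 7, the value and a subgradient of $\mathbf Hl$ at any point are determined exactly by $p^{O(1)}$ oracle calls. Obtaining them takes $p^{O(1)}$ operations, including exponentials and logarithms, and the solution of $p^{O(1)}$ monotone equations in one variable.*

*Proof.* Fix $s$, and hence $t$. For each $n$, the sets
$$\{i:\log\phi(t_i/\lambda)+Z^n_i>U^n\},\qquad\lambda>0,$$
form a chain, which we list by sorting the values of $\lambda$ at which elements leave it. Query $l$ on the complements of these sets and of the sets $\{i:t_i>u\}$, $u\in\mathbb R$.

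These $O(Np)$ answers determine $b_v(t)$, $\Gamma_v(t/\lambda)$ and $\nabla\Gamma_v(t/\lambda)$ for all $v$ and $\lambda$. They cut $(0,l(V)]$ into $O(Np)$ intervals on which these data do not depend on $v$. On each interval, at most one solution of (7) gives $G_v(t)$ and $\mu_v(t)$. By (8), a subgradient has $i$th coordinate $\Lambda$ if $s_i>1$, and $\int_{\{v:G_v(t)<1\}}\mu_v(t)_i\,dv$ otherwise. ∎

In each equation, $\log\lambda$ lies in a known interval of length $D$. Bisection finds it to $k$ bits in $O(k+\log p)$ steps.

## 7 Lower Bound on the Slope

For $0<\varepsilon\le1$, let $\mathcal L_\varepsilon$ be the class of losses whose marginal costs all lie in $[1-\varepsilon,1+\varepsilon]$. It contains the Hamming loss $|A|$. Our lower bound allows randomness, adaptive calls, unlimited running time and inexact evaluation.

**Definition 6.** A *$Q$-query operator* for a class of losses assigns an admissible surrogate $\mathbf Bl$ to each loss in the class and each value of a random seed. It comes with an algorithm that receives the seed and $s\in[0,1]^p$ and makes at most $Q$ oracle calls, where $Q\ge1$. For each fixed $l$ and $s$, the output must be within $1$ of $\mathbf Bl(s)$ with probability at least $1-1/p$. All maps are assumed measurable.

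We hide a random partition from the oracle, as in [16], [17], and accumulate a small gain over many rounds, as Dughmi and Vondrák [18] do for truthful mechanisms. Here the rounds are the steps of a random walk on a torus.

### 7.1 Gluing three losses

Let $z\in\mathbb C^p$ have coordinates of modulus one, and let $\mathrm i$ be the imaginary unit. Define
$$m_z(A)=\Big|\sum_{j\in A}z_j\Big|,\qquad l_{z,\gamma}(A)=|A|-\gamma\big(m_z(A)-p/8\big)_+ .$$
For $0\le\gamma\le\varepsilon$ this loss is in $\mathcal L_\varepsilon$. Set
$$\eta=\sqrt{4p\log(4pQ)},\qquad\theta=64\eta/p,\qquad\bar\gamma=\varepsilon/100 .$$
Given $\xi\in\{-1,+1\}^p$, let $z^\pm_j=z_je^{\pm\mathrm i\theta\xi_j}$. For $\zeta\in\{z,z^+,z^-\}$, call $A$ *balanced for $\zeta$* if $|\sum_{j\in A}\xi_j\zeta_j|\le\eta$.

**Lemma 5.** *Let $\theta\le\frac12$, and let $\gamma,\gamma'\in[0,\bar\gamma]$ satisfy $|\gamma-\gamma'|\le\bar\gamma\theta$. There is one loss $l^*\in\mathcal L_\varepsilon$ that agrees with $l_{z,\gamma}$, $l_{z^+,\gamma'}$ and $l_{z^-,\gamma'}$ on the sets balanced for $z$, $z^+$ and $z^-$, respectively.*

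*Proof.* For each of the three vectors $\zeta$, write the corresponding loss as $|A|-c_\zeta(A)$. Let $A$ be balanced for $\zeta$, let $A'$ be balanced for $\zeta'$, and put $d=|A\triangle A'|$. We claim that
$$|c_\zeta(A)-c_{\zeta'}(A')|\le\varepsilon d.\tag{9}$$
This is clear if $\zeta=\zeta'$ or if both terms vanish. By symmetry, assume then that $\zeta\ne\zeta'$ and $m_\zeta(A)>p/8$.

For some $q\in\{\pm1,\pm2\}$ we have $\zeta'_j=\zeta_je^{\mathrm iq\theta\xi_j}$ for all $j$, and so
$$\xi_j\zeta'_j=\cos(q\theta)\,\xi_j\zeta_j+\mathrm i\sin(q\theta)\,\zeta_j .$$
Sum over $A$. The left side has modulus at most $\eta+d$, and the first term on the right has modulus at most $\eta$. Since $|\sin q\theta|\ge\theta/2$,
$$2\eta+d\ \ge\ \theta p/16\ =\ 4\eta .$$
Thus $\theta p\le32d$. Also $|m_\zeta(A)-m_{\zeta'}(A')|\le2\theta p+d$. The left side of (9) is therefore at most
$$\bar\gamma\theta p+\bar\gamma(2\theta p+d)\le97\bar\gamma d\le\varepsilon d,$$
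which proves the claim.

Following McShane [19], let $c^*(A)$ be the minimum of $c_\zeta(A')+\varepsilon|A\triangle A'|$ over the three vectors $\zeta$ and all $A'$ balanced for $\zeta$. Adding one element to $A$ changes $c^*$ by at most $\varepsilon$. By (9), $c^*$ agrees with each $c_\zeta$ on the sets balanced for $\zeta$, which include $\emptyset$. Take $l^*(A)=|A|-c^*(A)$. ∎

### 7.2 Accumulating the gain

**Proposition 9.** *There is an absolute constant $c>0$ with the following property. If a $Q$-query operator for $\mathcal L_\varepsilon$ always gives the Hamming loss a surrogate of slope at most $\Lambda$, then*
$$\Lambda\ \ge\ c\,\varepsilon\,\exp\Big(c\,\varepsilon^2\sqrt{p/\log(pQ)}\Big).$$

*Proof.* The extension property forces $\Lambda\ge1$. By taking $c$ small, we may therefore assume that $\varepsilon^2\sqrt{p/\log(pQ)}$ exceeds a large absolute constant. Put $n=\lceil1/\theta\rceil$. Then
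$$\theta\le\tfrac12,\qquad n\le2/\theta\le\sqrt p,\qquad10n+6\le\bar\gamma p/24.\tag{10}$$

All the surrogates take values in $[0,2p]$ on the cube, so we may clip the output to that interval. The expected output $o(l,s)$ is then within $3$ of $\mathbb E\,\mathbf Bl(s)$. By convexity,
$$o\big(l,\tfrac{s+s'}2\big)\le\tfrac12\,o(l,s)+\tfrac12\,o(l,s')+6.\tag{11}$$

Let $W_k$ be a sum of $k$ independent uniform signs. For $0\le k\le n$ define $s^k(z)\in[0,1]^p$ by
$$s^k(z)_j=\Pr\big(\operatorname{Re}(z_je^{\mathrm i\theta W_{n-k}})\ge0\big).$$
Conditioning on the first sign shows that, for $k<n$ and every $\xi$,
$$s^k(z)=\tfrac12\,s^{k+1}(z^+)+\tfrac12\,s^{k+1}(z^-).\tag{12}$$
Now let the $z_j$ be independent and uniform on the unit circle, and put
$$\gamma_k=\bar\gamma k/n,\qquad a_k=\mathbb E_z\,o\big(l_{z,\gamma_k},s^k(z)\big).$$

*One round.* Draw $\xi$ uniformly, with $\xi$, $z$ and the seed independent. Each of $z,z^+,z^-$ is then uniform on the torus and independent of $\xi$. Consider three runs of the algorithm: one at $s^k(z)$ with oracle $l_{z,\gamma_k}$, and two at $s^{k+1}(z^\pm)$ with oracles $l_{z^\pm,\gamma_{k+1}}$.

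The queries of each run depend only on the seed and that run's own vector $\zeta$, so they are independent of $\xi$. Apply Hoeffding's inequality to real and imaginary parts. The run queries a set that is not balanced for $\zeta$ with probability at most $4Qe^{-\eta^2/(4p)}=1/p$.

Outside that event, the run is unchanged when its oracle is replaced by the loss $l^*$ of Lemma 5. The replacement thus moves its expected output by at most $2$. The loss $l^*$ is the same for all three runs and does not depend on the seed. Equations (11) and (12) now give $a_k\le a_{k+1}+10$, and hence
$$a_0\le a_n+10n.\tag{13}$$

*The last round.* Here $s^n(z)=1_H$, where $H=\{j:\operatorname{Re}z_j\ge0\}$. We have $\mathbb E|H|=p/2$ and $\mathbb E\,m_z(H)\ge\sum_j\mathbb E(\operatorname{Re}z_j)_+=p/\pi$. As $1/\pi-1/8>1/6$, the extension property gives
$$a_n\le p/2-\bar\gamma p/6+3.\tag{14}$$

*The first round.* Here the loss is the Hamming loss. Let $H_0=\{j:|\arg z_j|\le\pi/2-\bar\gamma/4\}$, so that $\mathbb E|H_0|\ge p/2-\bar\gamma p/12$. For $j\in H_0$, Hoeffding's inequality and (10) give
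$$1-s^0(z)_j\le\Pr\big(\theta|W_n|>\bar\gamma/4\big)\le2e^{-\bar\gamma^2/(64\theta)}.$$
If we raise these coordinates to $1$, the upper bound property makes the surrogate at least $|H_0|$. Therefore
$$a_0\ge p/2-\bar\gamma p/12-2\Lambda p\,e^{-\bar\gamma^2/(64\theta)}-3.\tag{15}$$

Combining (10) with (13)–(15) yields $\Lambda\ge(\bar\gamma/48)\,e^{\bar\gamma^2/(64\theta)}$. Since $\theta=128\sqrt{\log(4pQ)/p}$, this is the claimed bound. ∎

**Corollary 1.** *Fix $\alpha\in[0,1)$. Consider operators for the $\alpha$-submodular losses that make polynomially many calls and whose slopes are at most $K\,l(V)$. Then $\log K=O(\sqrt p)$ is achievable, and $\log K=\Omega(\sqrt{p/\log p})$ is necessary.*

*Proof.* For the upper bound, use Propositions 7 and 8. On the exceptional samples, whose probability is at most $2^{-p}\le1/p$, assign the surrogate (1) and allow any output.

For the lower bound, take $\varepsilon=(1-\alpha)/(1+\alpha)$. Every loss in $\mathcal L_\varepsilon$ is then $\alpha$-submodular, and Proposition 9 applies with $\Lambda=Kp$. ∎

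## 8 Discussion & Conclusion

Convexity, extension and the upper bound are available at the cost of the Lovász hinge for every loss that admits them at all. The role of submodularity is to control the slope. The best ratio of slope to $l(V)$ is $1$ at $\alpha=1$. With polynomially many calls, it is $\exp(p^{1/2+o(1)})$ at every fixed $\alpha<1$.

The Lovász hinge has two further properties [1]: it equals the convex closure on the cube, and it reduces to the ordinary hinge loss for the Hamming loss. The damped hinge with $\alpha<1$ does not retain them. The ordinary hinge loss has slope $1$, so by Proposition 9 no operator for $\mathcal L_\varepsilon$ with polynomially many calls can retain the second property when $\varepsilon$ is fixed and $p$ is large.

Our results are theoretical, and we report no experiments. Large slopes slow down first-order methods, so the damped hinge is most promising when $p$ is small or $1-\alpha=O(1/p)$, as in Section 5. Two questions remain open: whether the factor $\sqrt{\log p}$ in Corollary 1 can be removed, and whether a deterministic operator with polynomially many calls can reach slope $\exp(O(\sqrt p))\,l(V)$.
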